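\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sm}{\bar{s}}
\newcommand{\bt}{\tilde{\beta}}
\newcommand{\ex}{\mathbf{e}}

\begin{document}

\title{When does a speed limit shorten a queue with Poisson control?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Markovian single-server queue has arrival rate $\lambda$ and mean service requirement $1/\mu$. At the points of an independent Poisson process of rate $\nu$, the speed of the server is reset to the number of customers present, or to a maximum speed if that is smaller. We ask whether a finite maximum speed can give a smaller stationary mean queue length than no maximum at all. We prove that this happens for some arrival rate if and only if $\nu<\mu\log 2$. For fixed $\nu<\mu\log2$ and large load $\rho=\lambda/\mu$, the best maximum speed exceeds $\rho$ by an amount of order $\sqrt\rho$, and it is lower than the average speed of the unrestricted server. The largest factor, over all loads, by which a speed limit can reduce the mean queue length is of order $\mu/\nu$ as $\nu/\mu\to0$.
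\end{abstract}

\maketitle

\section{Introduction}

Suppose that the speed of a server follows the number of customers in its queue, up to a maximum $\sm$. If the speed is adjusted after every arrival and departure, the queue length is that of an $M/M/\sm$ system. Raising $\sm$ then always shortens the queue, and the only reasons to limit the speed are the costs of hardware and energy. Matters are less clear when the queue is inspected only from time to time. A high speed, kept for too long, empties the queue. The next inspection then selects a speed that is far too low, and a new backlog builds up.

In this paper we examine this effect in the \textit{Poisson controller} model of \citet{NPR23}. Customers arrive at rate $\lambda$ and have exponential service requirements with mean $1/\mu$. A controller visits the queue according to a Poisson process of rate $\nu$ and, on finding $q$ customers, fixes the speed at $\min(q,\sm)$ until its next visit. \citet{NPR23} treat $\sm<\infty$ and $\sm=\infty$ as two separate models. We compare the two and ask: \textit{can a server with a speed limit have a shorter queue than the same server without one?}

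\subsection{Contributions}

Let $\rho=\lambda/\mu$, and let $L(\sm)$ be the stationary mean queue length. Our main result (Corollary~\ref{cor:iff}) is that
\[
L(\sm)<L(\infty)\ \text{ for some $\lambda$ and some finite $\sm$}\qquad\Longleftrightarrow\qquad \nu<\mu\log 2 .
\]
Thus a speed limit can help exactly when the \textit{median} time between control instants exceeds the mean service requirement.

The constant has a simple heuristic explanation. At high load and without a limit, a control period of length $T$ multiplies the deviation of the queue length from $\rho$ by roughly $1-\mu T$, and
\[
\E|1-\mu T|=1+\tfrac{\mu}{\nu}\bigl(2e^{-\nu/\mu}-1\bigr)
\]
exceeds $1$ precisely when $\nu<\mu\log2$. This argument ignores the discreteness of the queue and its boundary at zero, so it says nothing about light or moderate loads.

For $\nu\ge\mu\log2$ (Section~\ref{sec:frequent}), we prove that $L(\sm)>L(\infty)$ for \textit{every} load and every finite $\sm>\rho$. The embedded chain at control instants is not stochastically monotone, since an additional customer also raises the speed. We show that its value functions are monotone all the same. The proof uses a coupling of the Wiener--Hopf factors of the $M/M/1$ queue that is accurate enough to reach the critical value of $\nu$.

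For fixed $\nu<\mu\log2$ (Section~\ref{sec:infrequent}), we prove that the optimal maximum speed is finite when $\rho$ is large, and that it obeys a square-root rule. The minimal mean queue length is $\rho+(m^*+o(1))\sqrt\rho$ for a constant $m^*\in(0,\infty)$ that we characterize, whereas $(L(\infty)-\rho)/\sqrt\rho\to\infty$. The optimally limited server then never reaches the \textit{average} speed of the unrestricted one. Finally, we show that the supremum of $L(\infty)/L(\sm)$ over $\lambda$ and $\sm$ is at most $1+\mu/\nu$, and at least $(\frac12-o(1))\mu/\nu$ as $\nu/\mu\to0$.

\subsection{Related work}

The closest work is \citet{NPR23}. It gives a matrix-geometric solution for finite $\sm$. For $\sm=\infty$ it gives a functional equation, for which no explicit solution was found, the bound $L(\infty)>\rho$, and a representation of the queue length given the speed in terms of two geometric variables. That representation is our starting point. The paper also considers the limits $\nu\to0$ and $\nu\to\infty$ at fixed load, but does not compare $L(\sm)$ with $L(\infty)$. Models with two speeds and random inspections were analysed by \citet{BBR08} and \citet{AD16}.

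Additional capacity is known to be harmful in some other settings, for instance in networks with selfish routing \citep{CK90}. In inventory systems, capacity limits can improve performance by smoothing orders \citep{Ponte17}, and overreaction to stale queue lengths is well documented in load balancing \citep{M00}. These works share the qualitative mechanism with ours. We do not know of an earlier exact criterion of the above kind for a single queue.

Several of our tools are classical. Propagating monotonicity through value iteration is surveyed by \citet{K06}. Moment conditions on random multipliers go back to the study of randomly sampled control systems \citep{KT69} and of random affine recursions \citep{K73}. Square-root capacity rules are studied in \citet{HW81} and \citet{BMR04}. In the latter paper the rule balances delay against the price of capacity. Here it appears although capacity is free.

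\section{The Poisson controller at control instants}
\label{sec:model}

The process $(Q(t),S(t))$ of queue length and speed moves from $(q,s)$ to $(q+1,s)$ at rate $\lambda$, to $(q-1,s)$ at rate $\mu s$ if $q\ge1$, and to $(q,\min(q,\sm))$ at rate $\nu$. We call $\sm$ \textit{admissible} if it is an integer larger than $\rho$ or if $\sm=\infty$. The process is then ergodic \citep{NPR23}. We write $(Q,S)$ for a pair with its stationary distribution, so that $L(\sm)=\E Q$. Except in the statements of theorems and corollaries, we choose the unit of time so that
\[
\mu=1,\qquad \lambda=\rho,\qquad\text{and we put}\quad c=1/\nu .
\]
We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

Let $T$ be exponential with mean $c$. For real $s\ge0$, let $X_{q,s}$ be the state at the independent time $T$ of an $M/M/1$ queue with arrival rate $\rho$, service rate $s$ and initial state $q$. The queue lengths at control instants form a Markov chain that moves from $q$ to $X_{q,\min(q,\sm)}$. By PASTA \citep{W82}, its stationary distribution is that of $Q$.

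Consider the difference of two independent Poisson processes of rates $\rho$ and $s$. Let $\xi_s$ be its value at time $T$, let $-A_s$ be its minimum on $[0,T]$, and put $B_s=\xi_s+A_s$. The reflection formula gives
\begin{equation}
X_{q,s}=(q-A_s)^++B_s=\max(q+\xi_s,\,B_s).
\label{eq:X}
\end{equation}
By the Wiener--Hopf factorization, $A_s$ and $B_s$ are independent, and $B_s$ is distributed as the maximum on $[0,T]$ \citep[Chapter VI]{B96}. As all jumps have size one, both are geometric:
\[
\P(A_s\ge n)=\beta_s^n,\qquad \P(B_s\ge n)=\bt_s^n,\qquad n\ge0,
\]
with $0^0=1$. For $q=s$ this is Remark~2 of \citet{NPR23}. Put
\[
x_s=\E A_s=\frac{\beta_s}{1-\beta_s},\qquad y_s=\E B_s=\frac{\bt_s}{1-\bt_s},\qquad W_s=1+x_s+y_s .
\]
Computing $1/\E z^{\xi_s}$ in two ways gives
\[
1+c\rho(1-z)+cs(1-1/z)=\bigl(1+y_s(1-z)\bigr)\bigl(1+x_s(1-1/z)\bigr),
\]
and therefore
\begin{equation}
x_s(1+y_s)=cs,\qquad y_s(1+x_s)=c\rho .
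\label{eq:xy}
\end{equation}
We shall use the consequences
\begin{equation}
x_s-y_s=c(s-\rho),\qquad s=\nu x_s+\rho\beta_s,\qquad \frac{\beta_s}{\bt_s}=\frac s\rho,\qquad \frac{dx_s}{ds}=\frac{c(1+x_s)}{W_s}.
\label{eq:ids}
\end{equation}
In particular, $x_s$ is increasing in $s$ and nonincreasing in $\rho$, while $y_s$ is decreasing in $s$. Moreover, $x_0=0$ and $\bt_0=\rho/(\rho+\nu)$. Since $\min(x_s,y_s)^2\le c\rho$, we also have
\begin{equation}
y_s\le c(\rho-s)^++\sqrt{c\rho}.
\label{eq:ybound}
\end{equation}

\begin{remark}
All moments of $Q$ are finite. Indeed, let $s_0=\lfloor\rho\rfloor+1$ and $1<z<\min(s_0/\rho,1+\nu/\rho)$. By \eqref{eq:X}, $\E z^{X_{q,s}}\le z^q\,\E z^{\xi_{s_0}}+\E z^{B_0}$ for $s\ge s_0$, where $\E z^{\xi_{s_0}}<1$ and $\E z^{B_0}<\infty$. For $q<s_0$ we have $\E z^{X_{q,s}}\le z^{s_0}\E z^{B_0}$. This geometric drift condition gives $\E z^Q<\infty$.
\end{remark}

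\section{Frequent control: $\nu\ge\mu\log2$}
\label{sec:frequent}

In this section we show that a speed limit never helps when $c\le1/\log2$. The main step is to compare the unrestricted system started with $j$ customers to the same system started with $j+1$. In view of \eqref{eq:X}, we begin with geometric variables.

\subsection{Coupling two geometric distributions}

Let $\ex$ be exponential with mean $1$. For $\delta>0$ and $\eta\ge0$ define
\[
F(\delta,\eta)=1-\delta+\E\Bigl[\bigl((\delta+\tfrac{\eta}{12})\ex+\tfrac{\eta}{24}-1\bigr)^+\Bigr].
\]
This function is jointly convex and nondecreasing in $\eta$, and
\begin{equation}
F(\delta,\eta)\le F(\delta,0)+\eta/8 .
\label{eq:Flip}
\end{equation}
For $\eta\le24$ it is given by
\begin{equation}
F(\delta,\eta)=1-\delta+\Bigl(\delta+\frac\eta{12}\Bigr)\exp\Bigl(-\frac{1-\eta/24}{\delta+\eta/12}\Bigr).
\label{eq:F}
\end{equation}

Given $0\le x<x'$, put $\alpha=\log(1+1/x)\in(0,\infty]$ and $\alpha'=\log(1+1/x')$. Then $G=\lfloor\ex/\alpha\rfloor$ and $G'=\lfloor\ex/\alpha'\rfloor$ are geometric with means $x$ and $x'$, and $G\le G'$. We call this their \textit{quantile coupling}.

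\begin{proposition}
\label{prop:geo}
Let $\delta=x'-x$ and $\chi=\P(G=G')$. Then $\chi\le1/(1+\delta)$. If $x>0$, then also $\chi\le F(\delta,\alpha-\alpha')$.
\end{proposition}

\begin{proof}
The event $\{G=G'=n\}$ is $\{n\alpha\le\ex<(n+1)\alpha'\}$. Hence
\[
\chi=\sum_{n\ge0}t_n^+,\qquad t_n=\P(G\ge n)-\P(G'\ge n+1).
\]
In any other coupling with $G\le G'$, we have $t_n^+\le\P(G=G'=n)$. Take the values at times $x\ex$ and $x'\ex$ of a unit-rate Poisson process independent of $\ex$. They have the required distributions and agree with probability $1/(1+\delta)$. This proves the first bound.

Let $x>0$. We have $\sum_nt_n=1-\delta$, and there is an $r\ge1$ such that $t_n<0$ exactly for $n\ge r$. Summing the negative terms gives
\[
\chi=1-\delta+x'e^{-r\alpha'}-xe^{-(r-1)\alpha}.
\]
Define
\[
\ell(\alpha)=\frac12\coth\frac\alpha2-\frac1\alpha=\sum_{k\ge1}\frac{2\alpha}{\alpha^2+4\pi^2k^2},
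\qquad
g(\alpha)=\int_0^1\ell(u\alpha)\,du=\frac1\alpha\log\frac{\sinh(\alpha/2)}{\alpha/2}.
\]
The series shows that $g\ge0$ and that the derivative of $\ell$ is at most $1/12$. The derivative of $g$ is therefore at most $1/24$. Since $x=\alpha^{-1}e^{-\alpha(1/2+g(\alpha))}$, and likewise for $x'$,
\begin{align*}
x'e^{-r\alpha'}-xe^{-(r-1)\alpha}
&=\E\bigl[(\ex/\alpha'-r-\tfrac12-g(\alpha'))^+\bigr]-\E\bigl[(\ex/\alpha-r+\tfrac12-g(\alpha))^+\bigr]\\
&\le\E\bigl[\bigl((1/\alpha'-1/\alpha)\ex+g(\alpha)-g(\alpha')-1\bigr)^+\bigr].
\end{align*}
Here $g(\alpha)-g(\alpha')\le(\alpha-\alpha')/24$. Also $1/\alpha=x+\frac12-\ell(\alpha)$, so $1/\alpha'-1/\alpha\le\delta+(\alpha-\alpha')/12$. The second bound follows.
\end{proof}

\subsection{The effect of one additional customer}

For integers $j,k\ge0$ define
\[
K(j,k)=\P(X_{j+1,j+1}>k)-\P(X_{j,j}>k),\qquad K_j^\pm=\sum_{k\ge0}K(j,k)^\pm .
\]
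The number $K_j^+$ measures how much of an additional customer is left at the next control instant. The number $K_j^-$ measures the overshoot caused by the additional unit of speed.

Put
\[
w_j=(x_{j+1}-x_j)/c,\qquad v_j=(y_j-y_{j+1})/c .
\]
These numbers are positive, and \eqref{eq:xy} and \eqref{eq:ids} give
\begin{equation}
v_j+w_j=1,\qquad \frac{v_j}{w_j}=\frac{c\rho}{(1+x_j)(1+x_{j+1})},\qquad \rho=v_0+\nu\frac{v_0}{w_0}.
\label{eq:vw}
\end{equation}
Hence $v_j$ is decreasing in $j$, and it increases continuously from $0$ to $1$ as $\rho$ runs through $(0,\infty)$.

We use the quantile coupling for $(A_j,A_{j+1})$ and, independently, for $(B_{j+1},B_j)$. Let $\chi_j=\P(A_j=A_{j+1})$ and $\tilde\chi_j=\P(B_j=B_{j+1})$. Put $\tilde\eta_j=\log(\bt_j/\bt_{j+1})$ and, for $j\ge1$, $\eta_j=\log(\beta_{j+1}/\beta_j)$. By Proposition~\ref{prop:geo},
\begin{equation}
\chi_j\le\frac1{1+cw_j},\quad \tilde\chi_j\le\frac1{1+cv_j},\quad \chi_j\le F(cw_j,\eta_j),\quad \tilde\chi_j\le F(cv_j,\tilde\eta_j).
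\label{eq:chi}
\end{equation}
Formulas that involve $\eta_j$ are used only for $j\ge1$. From \eqref{eq:xy} and \eqref{eq:ids} we get $\beta_{j+1}-\beta_j=v_j/\rho$ and $1/\bt_{j+1}-1/\bt_j=w_j/\rho$. Together with $\bt_j\le\bt_0$ and $\beta_s/\bt_s=s/\rho$, this yields
\begin{equation}
\eta_j\le\frac{v_j}{\rho\beta_j},\qquad \tilde\eta_j\le\frac{w_j}{\rho+\nu},\qquad \eta_j+\tilde\eta_j=\log\frac{j+1}j .
\label{eq:eta}
\end{equation}

\begin{proposition}
\label{prop:K}
For all $\rho,\nu>0$ and $j\ge0$,
\begin{align}
K_j^+&\le\chi_j\tilde\chi_j\le\frac1{1+c},\label{eq:Kplus}\\
K_j^-&\le cv_j+\sum_{i=0}^j\bigl(\beta_{j+1}^{j+1-i}-\beta_j^{j-i}\bigr)^+,\label{eq:Kminus}\\
K_0^-&\le cv_0\bigl(1-(1+c/2)^{-2}\bigr).\label{eq:K0}
\end{align}
Moreover, for each $j$ at least one of the following two inequalities holds:
\begin{align}
K_j^-&\le K_j^++c-1,\label{eq:alt1}\\
K_j^-&\le cv_j-\bigl(1-\tfrac{13}{12}cw_j\bigr)^+(1-\tilde\chi_j).\label{eq:alt2}
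\end{align}
\end{proposition}

\begin{proof}
Under the coupling, $X_{j+1,j+1}-X_{j,j}=I-J$, where $J=B_j-B_{j+1}\ge0$ has mean $cv_j$ and is independent of
\[
I=(j+1-A_{j+1})^+-(j-A_j)^+=\sum_{k=0}^j\bigl(\1\{A_j\ge k\}-\1\{A_{j+1}\ge k+1\}\bigr).
\]
As for any coupling, $K_j^\pm\le\E(I-J)^\pm$ and $K_j^+-K_j^-=\E I-cv_j$.

We have $I\le1$, and $I=1$ requires $A_j=A_{j+1}$. Hence $\E(I-J)^+\le\chi_j\tilde\chi_j$, and \eqref{eq:Kplus} follows from \eqref{eq:chi}. In the $k$th term of $I$, one of the two events contains the other. This term thus has a constant sign, and its mean is $t_k=\beta_j^k-\beta_{j+1}^{k+1}$. Therefore $\E I^-\le\sum_{k\le j}t_k^-$, and \eqref{eq:Kminus} follows from $(I-J)^-\le J+I^-$.

Suppose that $t_k<0$ for some $k\le j$. Then all later $t_k$ are negative as well, so $\E I\ge\sum_{k\ge0}t_k=1-cw_j$. This gives \eqref{eq:alt1}.

Otherwise $I\in\{0,1\}$, and
\begin{equation}
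K_j^-\le\E(J-I)^+=cv_j-(1-\tilde\chi_j)\,\E I .
\label{eq:caseB}
\end{equation}
This case applies to $j=0$, with $\E I=1/(1+cw_0)$. Since $1-\tilde\chi_0\ge cv_0/(1+cv_0)$ and $(1+cv_0)(1+cw_0)\le(1+c/2)^2$, we obtain \eqref{eq:K0}.

To deduce \eqref{eq:alt2} from \eqref{eq:caseB}, it remains to show that $\E I\ge1-\frac{13}{12}cw_j$. This is clear for $j=0$. For $j\ge1$, summing the $t_k$ gives
\[
\E I=1-cw_j+R_{j+1}-R_j,\qquad R_s=x_s\beta_s^s .
\]
Regard $s\ge1$, $\beta=\beta_s$ and $R=R_s$ as functions of $x=x_s$, and put $u=-s\log\beta$. Since $s=\nu x+\rho x/(1+x)$, we have $x\,ds/dx\le s$. Hence
\[
\frac{dR}{dx}=\beta^s\Bigl(1+s(1-\beta)+x\frac{ds}{dx}\log\beta\Bigr)\ge e^{-u}\bigl(1+s(1-\beta)-u\bigr).
\]
The right-hand side can be negative only if $u>1$, and then $s(1-\beta)\ge1-\beta^s>\frac12$. So $dR/dx\ge-\max_ue^{-u}(u-\frac32)=-e^{-5/2}>-\frac1{12}$. It follows that $R_{j+1}-R_j\ge-cw_j/12$, as required.
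\end{proof}

The next result is the key estimate, and it is here that the constant $\log2$ enters.

\begin{proposition}
\label{prop:key}
Let $\nu\ge\log2$ and $\rho>0$. There is a $\gamma\in(0,1)$ such that
\[
K_j^+\le1-\gamma\quad\text{and}\quad K_j^-\le\gamma\qquad\text{for all }j\ge0 .
\]
\end{proposition}

\begin{proof}
We write $v$ and $w$ for $v_j$ and $w_j$. If $\gamma=c/(1+c)$, the bound on $K_j^+$ is \eqref{eq:Kplus}, and only $K_j^-$ has to be considered.

\smallskip\noindent\textit{Step 1: $c\le1$.} Take $\gamma=c/(1+c)$. If \eqref{eq:alt1} holds, then $K_j^-\le c^2/(1+c)\le\gamma$. If \eqref{eq:alt2} holds, then \eqref{eq:chi} gives
\[
K_j^-\le cv-\Bigl(1-\frac{13}{12}cw\Bigr)\frac{cv}{1+cv}=\frac{c^2v(1+w/12)}{1+cv}\le\frac{c^2}{1+c}\le\gamma,
\]
because $(1+c)v(1+w/12)\le v+cv+w/6\le1+cv$.

\smallskip\noindent\textit{Step 2: splitting the range of loads.} From now on $1<c\le1/\log2<1.443$. Let $\rho_*$ be the load at which $v_1=\frac13$. At this load put $x=x_1$. By \eqref{eq:vw} and \eqref{eq:ids},
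\[
(1+x)(1+x+2c/3)=2c\rho_*,\qquad 1=\nu x+\rho_*x/(1+x).
\]
These equations give $x^2+(3+2c/3)x-2c=0$ and $\rho_*=\frac43+\nu(1-x)/2$. The quadratic is negative at $\frac13$ and positive at $\frac23$, so
\begin{equation}
\tfrac43+\tfrac\nu6\le\rho_*\le\tfrac43+\tfrac\nu3 .
\label{eq:rhostar}
\end{equation}

\smallskip\noindent\textit{Step 3: $\rho\le\rho_*$.} Again take $\gamma=c/(1+c)$. We have $v_0\le\frac35$, since otherwise \eqref{eq:vw} would give $\rho>\frac35+\frac32\nu>\frac43+\frac\nu3$. As $(1+c/2)^2<3$, inequality \eqref{eq:K0} yields $K_0^-\le2c/5\le\gamma$.

Let $j\ge1$, so that $v\le\frac13$. For $s\in[j,j+1]$ and $0\le i\le j$, omitting the index $s$, we get from \eqref{eq:ids}
\[
\frac{d}{ds}\beta^{s-i}=\beta^{s-i}\,\frac{H-ci}{xW}\le\frac{(H-ci)^+}{xW},\qquad H=cs-xW\log(1+1/x).
\]
By \eqref{eq:xy} and the inequality $\log(1+1/x)\ge2/(2x+1)$,
\begin{equation}
H\le\frac{x}{2x+1}\Bigl(c\rho\,\frac{2x-1}{1+x}-1\Bigr).
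\label{eq:H}
\end{equation}
By \eqref{eq:rhostar}, $c\rho\le(4c+1)/3\le\frac73$. Thus $H\le(c\rho-\frac12)^+\le4c/3$, and consequently $\sum_{i\ge0}(H-ci)^+\le\frac54H^+$. If $H>0$, then $x>\frac12$, and \eqref{eq:H} gives
\[
\frac{H}{xW}\le\frac{c\rho(2x-1)-(1+x)}{(2x+1)\bigl((1+x)^2+c\rho\bigr)}\le\frac{11x-10}{6x^3+15x^2+26x+10}\le\frac1{12}.
\]
In the second inequality we increased $c\rho$ to $\frac73$. The third is immediate for $x\le1$. For $x\ge1$, the denominator lies above its tangent at $x=2$, which is $158x-146\ge12(11x-10)$. Integrating over $s$ and using \eqref{eq:Kminus}, we find
\[
K_j^-\le\frac c3+\frac5{48}\le\frac c{1+c}.
\]
The last inequality holds because $c/(1+c)-c/3$ is decreasing for $c\ge1$ and exceeds $0.108$ at $c=1.45$.

\smallskip\noindent\textit{Step 4: $\rho>\rho_*$, the bound on $K_j^+$.} Now take $\gamma=c/2$. The assumption $\nu\ge\log2$ says exactly that
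\begin{equation}
F(c,0)=1-c+ce^{-\nu}\le1-c/2 .
\label{eq:N0}
\end{equation}
We also need the three inequalities
\begin{align}
F(\tfrac c2,\tfrac14)&\le(1-\tfrac c2)(1+\tfrac c2),\label{eq:N1}\\
F(\tfrac c3,0)+F(\tfrac{2c}3,0)+\tfrac18\log2&\le2\sqrt{1-\tfrac c2},\label{eq:N2}\\
F(\tfrac{2c}3,\tfrac5{12})&\le(1-\tfrac c2)(1+\tfrac c3).\label{eq:N3}
\end{align}
Their left-hand sides are convex in $c$ and their right-hand sides are concave. It is therefore enough to check them at $c=1$ and $c=1.443$, using \eqref{eq:F}. The table gives an upper bound for each left-hand side and a lower bound for each right-hand side.
\[
\begin{array}{c|cc}
 & c=1 & c=1.443\\ \hline
\eqref{eq:N1} & 0.578<0.750 & 0.475<0.479\\
\eqref{eq:N2} & 1.253<1.414 & 1.045<1.055\\
\eqref{eq:N3} & 0.507<0.666 & 0.410<0.412
\end{array}
\]
Since $\rho>\rho_*$, we have $v_1>\frac13$ and $\rho+\nu>2$. Also $v_0\ge\frac12$, since otherwise \eqref{eq:vw} would give $\rho<\frac12+\nu\le\frac43+\frac\nu6$. We show that $\chi_j\tilde\chi_j\le1-c/2$ in each of three cases.

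(a) Let $v\ge\frac12$. By \eqref{eq:chi} and \eqref{eq:eta},
\[
\tilde\chi_j\le F\bigl(c(1-w),w/2\bigr)\le(1-c/2)(1+cw).
\]
The second inequality holds at $w=0$ by \eqref{eq:N0}, at $w=\frac12$ by \eqref{eq:N1}, and in between by convexity. Now multiply by $\chi_j\le1/(1+cw)$.

(b) Let $\frac13\le v<\frac12$. Then $j\ge1$, so $\eta_j+\tilde\eta_j\le\log2$. By \eqref{eq:chi} and \eqref{eq:Flip},
\[
2\sqrt{\chi_j\tilde\chi_j}\le\chi_j+\tilde\chi_j\le F(cv,0)+F(cw,0)+\tfrac18\log2 .
\]
The right-hand side is convex in $v$ and symmetric about $\frac12$. It is thus largest at $v=\frac13$, where \eqref{eq:N2} applies.

(c) Let $v<\frac13$. Then $j\ge2$. We claim that $\rho\beta_j\ge\frac45$. Otherwise $\nu x_j=j-\rho\beta_j>\frac65$, so $\beta_j>6/(6+5\nu)$. By \eqref{eq:rhostar} this gives $\rho\beta_j>(8+\nu)/(6+5\nu)\ge\frac9{11}$, a contradiction. Hence $\eta_j\le5v/4$, and
\[
\chi_j\le F\bigl(c(1-v),5v/4\bigr)\le(1-c/2)(1+cv)
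\]
by \eqref{eq:N0}, \eqref{eq:N3} and convexity on $[0,\frac13]$. Now multiply by $\tilde\chi_j\le1/(1+cv)$.

In all cases \eqref{eq:Kplus} gives $K_j^+\le1-c/2$.

\smallskip\noindent\textit{Step 5: $\rho>\rho_*$, the bound on $K_j^-$.} If \eqref{eq:alt1} holds, then $K_j^-\le c/2$ by Step~4. Suppose that \eqref{eq:alt2} holds. If $v\le\frac12$ we are done, so let $w<\frac12$. We have
\[
2e^{-\nu/v}\le2^{-w/v}\le\frac{v}{v+w\log2}\le1-w\log2 .
\]
By \eqref{eq:eta} and $c\rho\ge\frac43$, we also have $\tilde\eta_j\le cw/(c\rho+1)\le3cw/7$. Therefore \eqref{eq:chi} and \eqref{eq:Flip} give
\begin{align*}
1-\tilde\chi_j\ge cv(1-e^{-\nu/v})-\frac{\tilde\eta_j}8
&\ge\frac c2\Bigl((1-w)(1+w\log2)-\frac{3w}{28}\Bigr)\\
&\ge\frac c2\bigl(1-0.42w-0.7w^2\bigr).
\end{align*}
Furthermore $\frac{13}{12}c\le1.57$, and
\[
(1-1.57w)(1-0.42w-0.7w^2)=1-2w+w\bigl(0.01-0.0406w+1.099w^2\bigr)\ge1-2w,
\]
since the last quadratic has no real zeros. Both factors on the left are positive for $w<\frac12$. So \eqref{eq:alt2} gives $K_j^-\le cv-\frac c2(1-2w)=c/2$.
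\end{proof}

\subsection{Finite versus infinite maximum speed}

Let $P$ be the transition kernel of the embedded chain for $\sm=\infty$. Define $h_0=0$ and
\[
h_{n+1}(q)=q+Ph_n(q).
\]
Thus $h_n(q)$ is the expected sum of the queue lengths found at $n$ consecutive control instants, the first of which finds $q$ customers.

\begin{corollary}
\label{cor:mono}
If $\nu\ge\mu\log2$, then $d_n(q)=h_n(q+1)-h_n(q)$ satisfies $0\le d_n(q)\le1/\gamma$ for all $n$ and $q$, with $\gamma$ as in Proposition~\ref{prop:key}.
\end{corollary}

\begin{proof}
Since $Ph_n(j)=h_n(0)+\sum_kd_n(k)\P(X_{j,j}>k)$, we have
\begin{equation}
d_{n+1}(j)=1+\sum_{k\ge0}K(j,k)d_n(k).
\label{eq:d}
\end{equation}
If $0\le d_n\le1/\gamma$, the right-hand side lies between $1-K_j^-/\gamma\ge0$ and $1+K_j^+/\gamma\le1/\gamma$. The claim follows by induction from $d_0=0$.
\end{proof}

\begin{theorem}
\label{thm:frequent}
If $\nu\ge\mu\log2$, then $L(\sm)>L(\infty)$ for every $\lambda>0$ and every integer $\sm>\rho$.
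\end{theorem}

\begin{proof}
Let $\bar P$ be the kernel of the embedded chain with maximum speed $\sm$, and let $\pi$ and $\bar\pi$ be the stationary distributions of $P$ and $\bar P$. The recursion for $h_n$ gives
\[
\pi h_n=nL(\infty),\qquad \bar\pi h_n=nL(\sm)-\sum_{i<n}\bar\pi(\bar P-P)h_i .
\]
By Corollary~\ref{cor:mono}, $|\bar\pi h_n-\pi h_n|\le(L(\sm)+L(\infty))/\gamma$. With $\bar d_n=n^{-1}\sum_{i<n}d_i$, it follows that
\[
L(\sm)-L(\infty)=\lim_{n\to\infty}\sum_{k\ge0}\omega(k)\bar d_n(k),
\]
where
\[
\omega(k)=\sum_{q>\sm}\bar\pi(q)\bigl[\P(X_{q,\sm}>k)-\P(X_{q,q}>k)\bigr].
\]
For $q>\sm$, couple the two $M/M/1$ queues by giving the faster one an additional Poisson stream of service completions of rate $q-\sm$. Then $X_{q,\sm}\ge X_{q,q}$, and the event $\{X_{q,\sm}>k,\ X_{q,q}=0\}$ has positive probability. As $\bar\pi$ has full support, $\omega(k)>0$ for all $k$. Since $\bar d_n\ge0$, we obtain $L(\sm)\ge L(\infty)$.

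Equality would force $\bar d_n(k)\to0$ for every $k$. But \eqref{eq:d} gives $\bar d_n(0)=1+\sum_kK(0,k)\bar d_n(k)+O(1/n)$, and dominated convergence would then yield $0=1$.
\end{proof}

\section{Infrequent control: $\nu<\mu\log2$}
\label{sec:infrequent}

Below the threshold, fluctuations of the queue length around $\rho$ necessarily raise its mean. The following inequality makes this precise, uniformly in the maximum speed.

\begin{proposition}
\label{prop:mad}
For all $\rho,\nu>0$ and all admissible $\sm$,
\[
L(\sm)-\rho\ge(2e^{-\nu}-1)\,\E|Q-\rho| .
\]
\end{proposition}

\begin{proof}
Let $Q$ and $Q'$ be consecutive states of the stationary embedded chain, and let $T$ be the time between them. Put $Y=Q-\rho$. The speed during this period is at most $Q$, so \eqref{eq:X} gives $\E[Q'-\rho\mid Q,T]\ge(1-T)Y$. By stationarity and Jensen's inequality,
\[
\E Y^+\ge\E\bigl((1-T)Y\bigr)^+=(1-c+ce^{-\nu})\,\E Y^++ce^{-\nu}\,\E Y^- .
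\]
This says that $\E Y^+\ge e^{-\nu}\E|Y|$. Now use $\E Y=2\E Y^+-\E|Y|$.
\end{proof}

\subsection{Asymptotics for $\rho\to\infty$}

Fix $\nu$. Let $\rho\to\infty$ along a sequence, with admissible maximum speeds such that
\[
\theta_\rho=\frac{\sm-\rho}{\sqrt\rho}\to\theta\in[0,\infty],
\]
and put $Z_\rho=(Q-\rho)/\sqrt\rho$. The limiting object is the Markov chain on $\mathbb R$ with transitions
\begin{equation}
z\ \mapsto\ z-T\min(z,\theta)+\sqrt{2T}\,N,
\label{eq:limit}
\end{equation}
where $N$ is standard normal and independent of $T$. Its transition density is strictly positive. It therefore has at most one invariant distribution, and such a distribution has a strictly positive density.

Every weak limit point of $Z_\rho$ is invariant for \eqref{eq:limit}. To see this, let $(q-\rho)/\sqrt\rho\to z$ and $s=\min(q,\sm)$. The central limit theorem, applied given $T$, shows that $\xi_s/\sqrt\rho$ converges in distribution to $-T\min(z,\theta)+\sqrt{2T}N$. By \eqref{eq:ybound}, $(B_s-\rho)/\sqrt\rho\to-\infty$ in probability. So, by \eqref{eq:X}, the rescaled transition kernels converge weakly to that of \eqref{eq:limit} along every convergent sequence of initial states. This allows us to pass to the limit in the stationarity equation.

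\begin{proposition}
\label{prop:HW}
Let $\nu>0$ and $0<\theta<\infty$. Then \eqref{eq:limit} has a unique invariant distribution, its mean $m(\theta)$ belongs to $(0,\infty)$, and
\[
\frac{L(\sm)-\rho}{\sqrt\rho}\to m(\theta).
\]
\end{proposition}

\begin{proof}
We show that $\E Z_\rho^2$ is bounded. Take $\rho\ge1$ so large that $\sm\le2\rho$ and $\theta/2\le\theta_\rho\le2\theta$. Constants below depend only on $\nu$ and $\theta$. By \eqref{eq:X}, one step of the rescaled chain leads from $z$ to
\[
Z'=\max\Bigl(z-T\min(z,\theta_\rho)+\zeta,\ \frac{B_s-\rho}{\sqrt\rho}\Bigr),\qquad \zeta=\frac{\xi_s-(\rho-s)T}{\sqrt\rho},
\]
where $s$ is the selected speed. We have $\E\zeta=0$ and $\E[\zeta^4\mid T]\le27T^2+3T$. By \eqref{eq:ybound}, $\E(B_s/\sqrt\rho)^3\le C(1+z^-)^3$.

For $z\ge\theta_\rho$, a Taylor expansion and the bound $(Z')^-\le T\theta_\rho+|\zeta|$ give
\[
\E\bigl[((Z')^+)^3\bigr]\le z^3-3c\theta_\rho z^2+C(1+z),\qquad \E\bigl[((Z')^-)^3\bigr]\le C .
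\]
For $0\le z<\theta_\rho$, we have $\E|Z'|^3\le C$. For $z<0$, we have $(Z')^-\le|z|(1-T)^++|\zeta|$. With $r=\E[((1-T)^+)^3]<1$, this gives
\[
\E\bigl[((Z')^+)^3\bigr]\le C(1+|z|^3),\qquad \E\bigl[((Z')^-)^3\bigr]\le r|z|^3+C(1+z^2).
\]
Choose $\kappa$ with $\kappa(1-r)>C$ and let $V(z)=(z^+)^3+\kappa(z^-)^3$. The three cases show that $\E V(Z')-V(z)\le C'-\varepsilon z^2$ for some constants $C',\varepsilon>0$. Since $\E V(Z_\rho)<\infty$, stationarity gives $\E Z_\rho^2\le C'/\varepsilon$.

Hence the $Z_\rho$ are tight and uniformly integrable. They converge in distribution, together with their means, to a variable $Z$ with the invariant distribution of \eqref{eq:limit}. Taking means in \eqref{eq:limit} gives $\E\min(Z,\theta)=0$, so $m(\theta)=\E(Z-\theta)^+>0$.
\end{proof}

\begin{proposition}
\label{prop:ends}
Let $\nu<\log2$ and $\theta\in\{0,\infty\}$. Then $(L(\sm)-\rho)/\sqrt\rho\to\infty$.
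\end{proposition}

\begin{proof}
Suppose not. By Proposition~\ref{prop:mad}, $\E|Z_\rho|$ is bounded along a subsequence. A further subsequence converges in distribution to an integrable variable $Z$ that is invariant for \eqref{eq:limit}, and so has a strictly positive density. If $\theta=0$, taking means gives $\E\min(Z,0)=0$, which is impossible. If $\theta=\infty$, Jensen's inequality gives $\E|Z|\ge\E|1-T|\cdot\E|Z|$. This is impossible too, because $\E|1-T|=1+c(2e^{-\nu}-1)>1$.
\end{proof}

\begin{theorem}
\label{thm:infrequent}
Fix $\mu$ and $\nu<\mu\log2$, and let $\rho\to\infty$. Then
\[
(L(\infty)-\rho)/\sqrt\rho\to\infty .
\]
There is a constant $\Theta>1$ such that, for all large $\rho$, the minimum of $L$ over the admissible maximum speeds is attained, and every minimizer $\sm^*$ satisfies
\[
\rho+\Theta^{-1}\sqrt\rho\le\sm^*\le\rho+\Theta\sqrt\rho .
\]
The function $m$ attains its minimum $m^*>0$ on $(0,\infty)$, every limit point of $(\sm^*-\rho)/\sqrt\rho$ minimizes $m$, and
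\[
L(\sm^*)=\rho+(m^*+o(1))\sqrt\rho .
\]
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:ends} with $\sm=\infty$. Call an admissible $\sm$ \textit{good} if $L(\sm)\le\rho+(m(1)+1)\sqrt\rho$. By Proposition~\ref{prop:HW}, $\lceil\rho+\sqrt\rho\rceil$ is good for large $\rho$. There is a $\Theta$ such that, for $\rho\ge\Theta$, every good $\sm$ has $\theta_\rho\in[\Theta^{-1},\Theta]$. Otherwise there would be good maximum speeds with $\rho\to\infty$ and with $\theta_\rho$ tending to $0$ or $\infty$, contrary to Proposition~\ref{prop:ends}. So, for large $\rho$, the set of good values is finite and nonempty. The minimum is attained there, and nowhere else.

Let $(\sm^*-\rho)/\sqrt\rho\to\theta^*$ along a sequence. Then $(L(\sm^*)-\rho)/\sqrt\rho\to m(\theta^*)$ by Proposition~\ref{prop:HW}. Comparison with $\lceil\rho+\theta\sqrt\rho\rceil$ gives $m(\theta^*)\le m(\theta)$ for every $\theta\in(0,\infty)$. The remaining claims follow.
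\end{proof}

Theorems~\ref{thm:frequent} and~\ref{thm:infrequent} together answer the question of the introduction.

\begin{corollary}
\label{cor:iff}
Given $\mu,\nu>0$, there exist $\lambda>0$ and an integer $\sm>\rho$ with $L(\sm)<L(\infty)$ if and only if $\nu<\mu\log2$.
\end{corollary}

The shorter queue does not cost energy. Suppose that a server set to speed $s$ draws power $\varphi(s)$, whether or not it is busy.

\begin{corollary}
\label{cor:energy}
Fix $\mu$ and $\nu<\mu\log2$. For all large $\rho$, the optimal maximum speed $\sm^*$ is smaller than the mean speed of the unrestricted server. For every convex and strictly increasing $\varphi$, imposing the limit $\sm^*$ then strictly reduces both $\E Q$ and $\E\varphi(S)$.
\end{corollary}

\begin{proof}
For $\sm=\infty$, the variables $S$ and $Q$ have the same distribution \citep[Corollary~1]{NPR23}. The mean speed is thus $L(\infty)$, which exceeds $\sm^*$ for large $\rho$ by Theorem~\ref{thm:infrequent}. By Jensen's inequality, the unrestricted server has mean power at least $\varphi(L(\infty))$. The limited server has mean power at most $\varphi(\sm^*)$.
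\end{proof}

\subsection{Asymptotics for $\nu\to0$}

We finally determine the order of the largest possible improvement. Let
\[
\Gamma=\sup\bigl\{L(\infty)/L(\sm):\ \lambda>0,\ \sm\text{ admissible}\bigr\}.
\]
This number depends only on $\nu/\mu$. By Corollary~\ref{cor:iff}, it equals $1$ if and only if $\nu\ge\mu\log2$.

\begin{theorem}
\label{thm:gain}
For all $\mu,\nu>0$ we have $\Gamma\le1+\mu/\nu$. Moreover,
\[
\liminf_{\nu/\mu\to0}\ \frac\nu\mu\,\Gamma\ge\frac12 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:X} and stationarity, $\E Q\ge\E Q+c(\rho-\E\min(Q,\sm))$. Hence $L(\sm)\ge\rho$. Now let $\sm=\infty$ and serve customers in order of arrival. The $j$ customers found at a control instant leave at total rate $j$ as long as any of them remains. This is at least as fast as if each left independently at rate $1$. So $\E X_{j,j}\le j\,\E e^{-T}+c\rho=j/(1+c)+c\rho$, and stationarity gives
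\begin{equation}
L(\infty)\le(1+c)\rho .
\label{eq:upper}
\end{equation}
This proves the upper bound.

For the lower bound, keep $\sm=\infty$, fix $\nu\le1/48$ and let $\rho\ge c$. We first show that $Q/\rho$ does not concentrate at $1$. Put $f(j)=(1+(j-\rho)^2)^{-1/4}$. By \eqref{eq:xy},
\[
W_j^2=c^2(j-\rho)^2+2c(j+\rho)+1\ge c^2f(j)^{-4}.
\]
The largest point mass of $\xi_j=B_j-A_j$ is $\P(\xi_j=0)=1/W_j$. The point masses of $B_j$ are decreasing, so $\P(B_j=k)\le1/(k+1)$. By \eqref{eq:X},
\[
\P(X_{j,j}=k)\le\delta_j:=\nu f(j)^2+2/\rho\qquad\text{for }k\ge\rho/2 .
\]
For each $t>0$, at most $3/t^2$ integers $k$ satisfy $f(k)>t$. For $k<\rho/2$ we have $f(k)\le\sqrt{2/\rho}$. Therefore
\begin{align*}
\E f(X_{j,j})&\le\int_0^\infty\min(1,3\delta_j/t^2)\,dt+\sqrt{2/\rho}
=2\sqrt{3\delta_j}+\sqrt{2/\rho}\\
&\le\tfrac12f(j)+(2\sqrt3+1)\sqrt{2/\rho}.
\end{align*}
Stationarity gives $\E f(Q)\le13/\sqrt\rho$.

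By \eqref{eq:upper}, $Q/\rho$ converges in distribution to some $U$ along a sequence $\rho\to\infty$. Markov's inequality, applied to $f(Q)$, yields
\[
\P(|U-1|<\varepsilon)\le13\sqrt\varepsilon\qquad\text{for every }\varepsilon>0 .
\]
In particular $\P(U=1)=0$. By \eqref{eq:X} and the law of large numbers, the argument given before Proposition~\ref{prop:HW} shows that the distribution of $U$ is invariant for
\[
u\ \mapsto\ \bigl(1+(u-1)(1-T)\bigr)^+ .
\]
This map reverses the sign of $u-1$ when $T>1$ and preserves it when $T<1$. Hence $\P(U>1)=\P(U<1)=\frac12$. It sends $u\ge1+\varepsilon$ to $0$ when $T\ge1+1/\varepsilon$, and it sends $0$ to $T$. Thus
\[
\E U\ge c\,\P(U=0)\ge c\bigl(\tfrac12-13\sqrt\varepsilon\bigr)e^{-\nu(1+1/\varepsilon)} .
\]
Along our sequence, $\liminf L(\infty)/\rho\ge\E U$ by Fatou's lemma, whereas $L(\lceil\rho+\sqrt\rho\rceil)/\rho\to1$ by Proposition~\ref{prop:HW}. So $\Gamma\ge\E U$. Multiply by $\nu$, let $\nu\to0$, and then let $\varepsilon\to0$.
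\end{proof}

\begin{remark}
The factor $\frac12$ comes from the alternation between an empty and an overloaded queue. \citet{NPR23} describe this alternation in connection with their Conjecture~1, which concerns $\nu\to0$ at a fixed load. The proof above lets the load grow first and does not use that conjecture.
\end{remark}

\section{Discussion}

Our results give a design rule for the Poisson controller that does not require knowledge of the arrival rate. If the median time between inspections is at most $1/\mu$, every speed limit lengthens the queue, so a limit has to be justified by other costs. If the median is larger and the load is high enough, a well-chosen limit is worth imposing even when speed is free. By Little's law it reduces the mean sojourn time, and by Corollary~\ref{cor:energy} it also reduces the mean power.

Two questions remain open. Theorem~\ref{thm:frequent} compares each finite maximum speed with $\sm=\infty$, and we do not know whether $L(\sm)$ is decreasing in $\sm$ for all $\nu\ge\mu\log2$. For $\nu<\mu\log2$, we do not know whether $m$ has a unique minimizer. If it does, Theorem~\ref{thm:infrequent} shows that $(\sm^*-\rho)/\sqrt\rho$ converges.

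\end{document}
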